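# A Short Proof of the Converse ISSf Barrier Theorem and of Inverse Optimality for Compact Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Hong, Xie and Krstic showed that a locally Lipschitz system is input-to-state safe (ISSf) and input-to-state stable relative to a compact set exactly when it has an ISSf barrier function. They deduced that achieving these properties by feedback is equivalent to inverse optimality. We prove both equivalences without invoking any converse Lyapunov theorem. Outside the safe set, our barrier function is a series of smooth steps, each built from disturbances of one fixed amplitude. Inside, it is a smooth bump chosen without reference to the dynamics. We make three conventions explicit and show that each is needed: barrier functions tend to $-\infty$ at infinity, controllers may jump on the safety boundary, and the state weight in the cost need not be positive inside the safe set. The associated gain margins then follow from short algebraic identities.

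## I. Introduction

### A. Safety and Barrier Functions

A zeroing barrier function certifies the invariance of $\mathcal S=\{h\ge0\}$ through the inequality $\dot h\ge-\alpha(h)$. Converse theorems ask whether every safe system has such a certificate. Ames, Xu, Grizzle and Tabuada [2, Proposition 3] observed that, within a compact invariant set, $\alpha$ can be found by compactness. Further converse results appear in [3], [4].

### B. Input-to-State Safety

ISSf bounds the violation of safety by the size of the disturbance [5]. It is modeled on input-to-state stability (ISS), whose converse theorem is due to Sontag and Wang [6]. Their proof closes the loop with a state-dependent disturbance and applies the smooth converse theorem of Lin, Sontag and Wang [7]. That theorem constructs a nonsmooth function, smooths it with a partition of unity, and rescales it near the attractor.

Recently, Bachmann and Mironchenko [8] replaced the auxiliary loop by a class of trajectory-dominated inputs, in a setting that covers infinite dimensions. Their Lyapunov function is Lipschitz rather than $C^1$, and they still use an auxiliary feedback to verify their regularity hypothesis.

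### C. Inverse Optimal Safe Control

Krstic and Li [9] linked input-to-state stabilizability to optimality in a differential game, and Krstic [10] developed the corresponding game for safety filters. Lyu, Hong, Xie and Krstic [1] then established a converse theorem for ISSf barrier functions (ISSf-BFs). They used it to show that ISSf together with ISS is achievable by feedback if and only if the inverse optimal problem is solvable. They also determined gain margins of the optimal controllers.

### D. Problem and Motivation

The difficult part of [1] is the converse theorem. Its proof uses an auxiliary system, a small-gain lemma and the main theorem of [7]. It also needs two constructions inside $\mathcal S$, depending on whether the boundary is reached in finite time. Quoting a converse ISS theorem would shorten the text but leave most of this work in the references. We seek a proof that is short with all of the work included.

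### E. Contributions

- We prove the converse theorem [1, Theorem 1] for compact $\mathcal S$, with a $C^\infty$ barrier function tending to $-\infty$ (Theorem 1). The construction uses only Gronwall's inequality, Rademacher's theorem and convolution. The idea is to smooth and saturate each term of a series before summing. A saturated term is constant far from $\mathcal S$, so it only has to handle disturbances below a fixed bound. State-dependent disturbances, small-gain arguments and partitions of unity are then unnecessary.
- In the same setting, we deduce the equivalence with inverse optimality [1, Theorem 2] without Sontag's formula (Theorem 2). Remarks 1–3 explain the conventions. In particular, one sign requirement printed in [1], but not verified there, cannot hold and is omitted.
- For completeness, we condense the gain margin calculations of [1, Theorems 3–5] (Theorem 3).

Several ingredients are classical. Truncated, exponentially weighted suprema along trajectories are of Yoshizawa type [11] and also appear in [8]. The convolution estimate is the local step in the smoothing of [7]. Series of step-like Lyapunov functions come from Conley theory; see Bernard and Suhr [12] for a smooth version. Inside $\mathcal S$ we combine Whitney's smooth function with prescribed zero set and the compactness argument of [2]. The choice of disturbance penalty adapts [9], and the completion of squares is from [10]. Our feedback is a smoothed unit-vector law of the kind used in robust control [13].

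### F. Notation

We write $|x|_{\mathcal S}$ for the distance to $\mathcal S$, $\|w\|$ for the essential supremum, $s^+=\max\{s,0\}$, $|v|_R^2=v^{\mathrm T}Rv$ and $L_gh=\nabla h\,g$. The classes $K_\infty$ and $KL$ are the usual ones, and $EK_\infty$ consists of the increasing homeomorphisms of $\mathbb R$ that fix $0$. A nonnegative function is *proper* if its sublevel sets are compact. We often use that the gradient of a nonnegative $C^1$ function vanishes at its zeros.

## II. Preliminaries

Except in Section V, $\mathcal S\subset\mathbb R^n$ is nonempty and compact.

### A. Input-to-State Safety

Let $\phi(t,x,w)$ be the solution of
$$\dot x=f(x,w),\tag{1}$$
where $f$ is locally Lipschitz and $w\in L_\infty^m$.

**Definition 1.** System (1) is *ISS* with respect to $\mathcal S$ if it is forward complete and there are $\beta\in KL$ and $\rho\in K_\infty$ such that, for all $x$, $w$ and $t\ge0$,
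$$|\phi(t,x,w)|_{\mathcal S}\le\beta(|x|_{\mathcal S},t)+\rho(\|w\|).\tag{2}$$
It is *ISSf* on $\mathcal S$ if this estimate holds for $x\in\mathcal S$.

Thus ISS includes ISSf. By causality, $\|w\|$ may be taken over $[0,t]$. Setting $t=0$ and $w=0$ in (2) shows that $\beta(s,0)\ge s$.

**Definition 2.** A *candidate* is a $C^1$ function $h$ that is positive on $\operatorname{Int}\mathcal S$, zero on $\partial\mathcal S$, negative outside $\mathcal S$, and tends to $-\infty$ as $|x|\to\infty$. It is an *ISSf-BF* if, for some $\alpha\in EK_\infty$ and $\eta\in K_\infty$, one of the following conditions holds for all $(x,w)$:
$$\nabla h(x)f(x,w)\ge-\alpha(h(x))-\eta(|w|),\tag{3}$$
$$|h(x)|\ge\eta(|w|)\ \Rightarrow\ \nabla h(x)f(x,w)\ge-\alpha(h(x)),\tag{4}$$
$$\min\{0,h(x)\}\le-\eta(|w|)\ \Rightarrow\ \nabla h(x)f(x,w)\ge-\alpha(h(x)).\tag{5}$$

Condition (3) implies (4) with rate $\alpha+|\alpha|/2$ and gain $\max\{\alpha^{-1}(2\eta),-\alpha^{-1}(-2\eta)\}$. Condition (4) implies (5) directly.

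**Remark 1.** The growth condition on $h$ appears in [1] in the proof of Theorem 2, and without it an ISSf-BF does not imply ISS. Take $\mathcal S=\{0\}$, $\dot x=-x(1+x^2)(1-w)^2$ and $h=-x^2/(1+x^2)$. Then $\dot h=-2h(1-w)^2\ge-2h-4|w|$, yet $w\equiv1$ freezes every state.

### B. Inverse Optimal ISSf Gain Assignment

Consider
$$\dot x=f(x)+g_1(x)w+g_2(x)u,\tag{6}$$
where $f,g_1,g_2$ and the nominal feedback $u_0(x)$ are locally Lipschitz.

A *controller* is a locally bounded Borel function $k(x)$ that is locally Lipschitz off $\partial\mathcal S$. Closed-loop solutions are taken in Krasovskii's sense, that is, with $u\in\bigcap_{r>0}\overline{\operatorname{co}}\,k(\{y:|y-x|<r\})$. They exist locally and can be continued while bounded [14, §7]. ISS and ISSf are required of all of them. Off $\partial\mathcal S$ we simply have $u=k(x)$, and for locally Lipschitz $k$ these are the ordinary solutions.

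Given a candidate $h$, a constant $\lambda>0$, a function $\gamma$ with $\gamma,\gamma'\in K_\infty$, and weights $l(x)$ and $R(x)=R(x)^{\mathrm T}>0$, put
$$\mathcal L=l-|u-u_0|_R^2+2\lambda\gamma(|w|/\lambda),\qquad J_t=4h(x(t))+\int_0^t\mathcal L\,d\tau.\tag{7}$$
The payoff of a controller is $J(k)=\inf\lim_tJ_t$, with $u=k(x)$ in $\mathcal L$. The infimum is over $w\in L_\infty^m$ and the corresponding solutions from $x_0$. If necessary, the limit is read as an upper limit at the end of the interval of existence.

With $\ell\gamma(r)=\int_0^r(\gamma')^{-1}(s)\,ds$, the Hamilton–Jacobi–Isaacs equation for the value function $4h$ is
$$l+4L_{f+g_2u_0}h+4L_{g_2}hR^{-1}(L_{g_2}h)^{\mathrm T}-2\lambda\,\ell\gamma(2|L_{g_1}h|)=0.\tag{8}$$
The associated strategies are
$$u^*=u_0+2R^{-1}(L_{g_2}h)^{\mathrm T},\qquad w^*=-\lambda(\gamma')^{-1}(2|L_{g_1}h|)\frac{(L_{g_1}h)^{\mathrm T}}{|L_{g_1}h|},\tag{9}$$
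where $w^*$ is extended continuously by zero. Under (8), completing the square gives, for all $x,u,w$,
$$4\nabla h\,(f+g_1w+g_2u)+\mathcal L=\Pi(x,w)-|u-u^*|_R^2,\tag{10}$$
where
$$\Pi(x,w)=2\lambda\gamma(|w|/\lambda)+2\lambda\,\ell\gamma(2|L_{g_1}h|)+4L_{g_1}h\,w.$$
Young's inequality states that $rs\le\gamma(s)+\ell\gamma(r)$, with equality at $r=\gamma'(s)$. Hence $\Pi\ge0$ and $\Pi(x,w^*)=0$.

**Definition 3.** The *inverse optimal ISSf gain assignment problem* is solvable if $h,\lambda,\gamma,R,l$ can be chosen so that:

- $l$ is continuous and $l\le\mu(h)$ for some $\mu\in EK_\infty$;
- equation (8) holds;
- $u^*$ is a controller that renders (6) ISSf and maximizes $J$ from every initial state.

**Remark 2.** As in [1], solvability includes the equation for the value function. By Lemma 1 below, applied on $\{h\le0\}$ and on $\mathcal S$, the bound $l\le\mu(h)$ is equivalent to the requirements of [1] that $l<0$ outside $\mathcal S$ and $l\to-\infty$ at infinity.

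The definition in [1] also asks for $l>0$ on $\operatorname{Int}\mathcal S$. This is impossible when the interior is nonempty, because (8) gives $l=0$ at a maximum point of $h$. The proof in [1] establishes only an upper bound on $l$, which is also the condition in [10].

**Remark 3.** Jumps on $\partial\mathcal S$ must be allowed. For $\dot x=u$, $\mathcal S=\{0\}$ and $u_0=1$, every candidate has $h'(0)=0$. Hence $u^*(0)=1$, and a continuous $u^*$ would be unsafe.

## III. Converse ISSf Barrier Function Theorem

**Theorem 1.** Let $\mathcal S$ be compact. System (1) is ISSf on $\mathcal S$ and ISS with respect to $\mathcal S$ if and only if it has an ISSf-BF in the sense of Definition 2. In that case there is a $C^\infty$ candidate, with $\nabla h=0$ on $\partial\mathcal S$, that satisfies each of (3)–(5).

The proof uses two lemmas, proved in Appendices I and II. The first supplies the comparison functions.

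**Lemma 1.** Let $P$ and $Q$ be continuous on a closed subset of a Euclidean space. Suppose that $P\ge0$ is proper and that $Q\le0$ wherever $P=0$. Then $Q\le\kappa(P)$ for some $\kappa\in K_\infty$.

The second provides a smooth step at every distance from $\mathcal S$. Given (2), define
$$\chi(a)=3\beta(10a,0)+5a,\qquad Z=\{(x,w):|x|_{\mathcal S}\ge\chi(\rho(|w|))\}.\tag{11}$$
Since $\chi\circ\rho\in K_\infty$, a bound on $x$ gives a bound on $w$ within $Z$.

**Lemma 2.** Assume (2). For every $a>0$ there is a $C^\infty$ function $\psi:\mathbb R^n\to[0,1]$ such that:

(i) $\psi(x)=0$ if $\beta(|x|_{\mathcal S},0)\le a$, and $\psi(x)=1$ if $|x|_{\mathcal S}\ge\chi(a)$;

(ii) $\nabla\psi(x)f(x,w)\le0$ on $Z$, with strict inequality when $5a\le|x|_{\mathcal S}\le10a$.

**Proof of Theorem 1.** *Necessity.* Assume (2).

*Step 1: Outside the safe set.* For $j\in\mathbb Z$, let $\psi_j$ be the step for $a=2^j$. The shells $E_j=\{5\cdot2^j\le|x|_{\mathcal S}\le10\cdot2^j\}$ cover $\mathbb R^n\setminus\mathcal S$. Set
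$$V=\sum_{j\in\mathbb Z}c_j\psi_j,\tag{12}$$
with weights chosen as follows.

- For $j<0$, take $c_j>0$ so small that all derivatives of $c_j\psi_j$ of orders $0,\dots,|j|$ are bounded by $2^j$. This is possible because $\psi_j$ is constant outside a compact set.
- For $j\ge0$, take $c_j\ge1$ so large that $c_j\nabla\psi_jf\le-|x|_{\mathcal S}$ on the compact set $\{(x,w)\in Z:x\in E_j\}$.

By (i), only finitely many terms with $j\ge0$ are nonzero on any bounded set. Hence $V$ is $C^\infty$ and can be differentiated termwise. Also by (i), $V=0$ on $\mathcal S$ and $V\to\infty$ at infinity.

By (ii), the function $P=-\nabla Vf$ on $Z$ is nonnegative, positive when $x\notin\mathcal S$, and at least $|x|_{\mathcal S}$ when $|x|_{\mathcal S}\ge5$. Taking $w=0$ shows that $\nabla V\ne0$, and hence $V>0$, outside $\mathcal S$. Since $P$ is proper on $Z$, Lemma 1 gives $\kappa_1\in K_\infty$ with
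$$V\le\kappa_1(-\nabla Vf)\quad\text{on }Z.$$

*Step 2: Inside the safe set.* Let $U\ge0$ be any $C^\infty$ function that is positive exactly on $\operatorname{Int}\mathcal S$. For example, write the interior as a countable union of open balls and sum their bump functions with small weights, as above. Since $\nabla U=0$ wherever $U=0$, Lemma 1 gives $\kappa_2\in K_\infty$ with
$$-\nabla U(x)f(x,0)\le\kappa_2(U(x))\quad\text{on }\mathcal S.$$

*Step 3: The barrier inequality.* The function $h=U-V$ is a smooth candidate with $\nabla h=0$ on $\partial\mathcal S$. Put $\alpha(s)=\kappa_2(s)$ for $s\ge0$ and $\alpha(s)=-\kappa_1^{-1}(-s)$ for $s<0$. If $(x,w)\in Z$ and $x\in\mathcal S$, then $w=0$. Steps 1 and 2 therefore show that
$$Q:=-\nabla h\,f-\alpha(h)\le0\quad\text{on }Z.$$
On the closed set $\{|x|_{\mathcal S}\le\chi(\rho(|w|))\}$, the function $|w|$ is proper and its zeros lie in $Z$. Lemma 1 gives $Q\le\eta(|w|)$ there. Thus (3) holds everywhere, and (4) and (5) follow.

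*Sufficiency.* This is the standard comparison argument, and it suffices to assume (5). Along a solution, $v=-h(x(t))$ satisfies $\dot v\le\alpha(-v)<0$ almost everywhere on $\{v>\eta(\|w\|)\}$. So $v$ cannot leave $(-\infty,\eta(\|w\|)]$. Before it enters this interval, the scalar comparison lemma [7, Lemma 4.4] gives $v(t)\le\beta_0(v(0),t)$, where $\beta_0\in KL$ depends only on $\alpha$. Therefore
$$v(t)^+\le\max\{\beta_0(v(0)^+,t),\ \eta(\|w\|)\}.$$
By Lemma 1, each of $(-h)^+$ and $|x|_{\mathcal S}$ is bounded by a $K_\infty$ function of the other. This yields (2). Solutions are bounded and hence complete. $\square$

## IV. Inverse Optimality of ISSf Controllers

**Theorem 2.** Let $\mathcal S$ be compact. Some controller renders (6) ISSf on $\mathcal S$ and ISS with respect to $\mathcal S$ if and only if the problem of Definition 3 is solvable.

**Remark 4.** Theorem 2 of [1] is derived from the converse theorem, so it inherits the compactness of $\mathcal S$ and starts from a locally Lipschitz feedback. For such a feedback, Theorem 1 is all we need. The next lemma, proved in Appendix III, lets the same class of controllers appear on both sides of the equivalence.

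**Lemma 3.** Theorem 1 also holds for the closed loop of (6) with any controller.

**Proof of Theorem 2.** *Solvability implies ISS.* Setting $u=u^*$ in (10) gives
$$4\nabla h\,(f+g_1w+g_2u^*)\ge-\mu(h)-2\lambda\gamma(|w|/\lambda).$$
This is (3), so the closed loop is ISS and ISSf.

*ISS implies solvability.* Let $k$ render (6) ISS. Take a smooth candidate $h$, with $\nabla h=0$ on $\partial\mathcal S$, that satisfies (4) for this closed loop. Fix any $\lambda>0$ and write $b=L_{g_2}h$.

*Step 1: The weights.* Lemma 1 provides $\gamma'\in K_\infty$ such that
$$2|L_{g_1}h|\le\gamma'\big(\eta^{-1}(|h|)/\lambda\big).$$
Let $\gamma(s)=\int_0^s\gamma'$. By (9), $\eta(|w^*|)\le|h|$, so (4) applies to $w^*$ at every state.

Put $M=1+|k-u_0|$ and $\delta(x)=\inf_y\{|\alpha(h(y))|/2+|x-y|\}$. The function $\delta$ is Lipschitz, positive off $\partial\mathcal S$, and at most $|\alpha(h)|/2$. Define
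$$R=\frac{M|b|+\delta}{M^2}\,I\ \text{ off }\partial\mathcal S,\qquad R=I\ \text{ on }\partial\mathcal S.\tag{13}$$
Then $|u^*-u_0|\le2M$, so $u^*$ is a controller. Applying $s\ge s^2/(s+\delta)\ge s-\delta$ with $s=M|b|$, and using $b=0$ on $\partial\mathcal S$, we obtain
$$M|b|\ \ge\ bR^{-1}b^{\mathrm T}\ \ge\ b(k-u_0)-|\alpha(h)|/2.\tag{14}$$

Define $l$ by (8). The first inequality in (14) shows that $l$ is continuous across $\partial\mathcal S$. Using $\Pi(x,w^*)=0$, then (14), then (4), we find
$$\begin{aligned}l+2\lambda\gamma(|w^*|/\lambda)&=-4\big[L_{f+g_2u_0}h+bR^{-1}b^{\mathrm T}+L_{g_1}h\,w^*\big]\\&\le-4\big[L_{f+g_2k}h+L_{g_1}h\,w^*\big]+2|\alpha(h)|\\&\le\mu(h),\end{aligned}\tag{15}$$
where $\mu=4\alpha+2|\alpha|\in EK_\infty$. In particular $l\le\mu(h)$, and the first part of the proof shows that $u^*$ renders (6) ISS and ISSf.

*Step 2: Optimality.* Since $\nabla h=0$ on $\partial\mathcal S$, the left side of (10) equals $4\dot h+\mathcal L$ almost everywhere along the solutions of any controller. For $u^*$, integration gives $J_t\ge4h(x_0)$ for all $w$ and $t$.

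Against an arbitrary controller, let $c=\min\{0,h(x_0)\}$ and apply the bounded disturbance $w=\nu(x)w^*(x)$. Here $\nu:\mathbb R^n\to[0,1]$ is continuous, has compact support, and equals $1$ on $\{h\ge c\}$. Where $h>c$, (10) gives $4\dot h+\mathcal L\le0$. Where $h\le c$, (15) gives $\mathcal L\le0$. Hence
$$4\max\{h(x(t)),c\}+\int_0^t\mathcal L\,d\tau$$
is nonincreasing, and $J_t\le4h(x_0)$ for all $t$. Thus $u^*$ maximizes $J$, with value $4h(x_0)$. $\square$

**Remark 5.** The value of $R$ on $\partial\mathcal S$ affects neither (8) nor $u^*$. One may prefer to charge motion along $\partial\mathcal S$ to the convexified control instead of $k(x)$. Step 2 then remains valid if the control penalty is set to zero on $\partial\mathcal S$, which is the continuous extension of the first formula in (13).

## V. Gain Margins of Inverse Optimal ISSf Controllers

In this section $\mathcal S$ need only be closed. Let $h\in C^1$ have the signs of a candidate, and let each of $(-h)^+$ and $|x|_{\mathcal S}$ be bounded by a $K_\infty$ function of the other. Statements about trajectories refer to ordinary solutions, for as long as they exist. Write
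$$b=L_{g_2}h,\qquad A=L_fh,\qquad B=bu_0,\qquad C=bR^{-1}b^{\mathrm T}.$$

**Theorem 3.** Suppose that $R=R^{\mathrm T}>0$ and $\alpha\in EK_\infty$ satisfy
$$A+B+C\ge-\alpha(h)+\ell\gamma(2|L_{g_1}h|).\tag{16}$$

(i) Put $\tilde R^{-1}=R^{-1}+(A^++B^+)|b|^{-2}I$ where $b\ne0$, and $\tilde R=R$ elsewhere. For $\lambda\in(0,2]$, define $\tilde l$ and $\tilde u^*$ by (8) and (9) with $\tilde R$. Then $\tilde l\le4\alpha(h)$, and $(\tilde u^*,w^*)$ is a saddle point of the corresponding $J_t$ on every horizon. For each $\sigma\ge1/2$, system (6) with $u=\sigma\tilde u^*$ satisfies an estimate (2).

(ii) Let $g_1=0$ and $u=\sigma u^*$. Then $\mathcal S$ is invariant and locally asymptotically stable in each of the following cases:

- $A<0$, $B<0$ and $\sigma\ge1/2$;
- $A<0$ and $\sigma\ge1$;
- $A>0$ and $0<\sigma\le1$.

The signs are assumed on some collar $\{-r<h\le0\}$. For compact $\mathcal S$, it suffices by continuity that they hold on $\partial\mathcal S$.

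**Proof.** (i) The bound on $\tilde l$ follows from (16) and $\tilde R^{-1}\ge R^{-1}$. Integrating (10) gives the saddle point property. Where $b\ne0$,
$$A+\sigma b\tilde u^*=2\sigma(A+B+C)+A^++(2\sigma-1)(-A)^++\sigma|B|.$$
Where $b=0$, the left side equals $A+B+C$. In both cases, (16) and Young's inequality give
$$\dot h\ge-\max\{\alpha(h),2\sigma\alpha(h)\}-\gamma(|w|/2).$$
The sufficiency argument of Theorem 1 now yields (2).

(ii) We have
$$\dot h=2\sigma(A+B+C)-(2\sigma-1)A-\sigma B=\sigma(A+B+C)+(1-\sigma)A+\sigma C.$$
Use the first expression in the first case and the second expression in the other two. Each gives $\dot h\ge-\sigma\alpha(h)$ on the collar, and the same comparison argument applies on $\{h>-r\}$. $\square$

## VI. Conclusion

For a compact safe set and locally Lipschitz dynamics, the converse ISSf-BF theorem reduces to constructing one smooth step for disturbances of a fixed amplitude. Summing the steps gives the barrier function outside the safe set, and compactness handles the interior. Inverse optimality in the sense of Definition 3 follows by choosing the disturbance penalty so that the worst disturbance stays within the margin of that barrier function.

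## Appendix I: Proof of Lemma 1

Let $q(s)$ be the maximum of $Q^+$ on $\{P\le s\}$, or zero if this set is empty. Then $q$ is finite and nondecreasing. By compactness, $q(s)\to q(0)=0$ as $s\downarrow0$. The function
$$\kappa(s)=s+\int_1^2q(s\tau)\,d\tau$$
is of class $K_\infty$, and $Q\le q(P)\le\kappa(P)$. $\square$

## Appendix II: Proof of Lemma 2

*Step 1: A Lipschitz function.* Choose $T>0$ with $\beta(10a,T)\le a$, and set
$$W(x)=\sup_{t\ge0,\ \rho(\|w\|)\le a}e^{t/T}\big(|\phi(t,x,w)|_{\mathcal S}-2a\big)^+.\tag{17}$$
By (2), each term of the supremum is at most
$$e^{t/T}\big(\beta(|x|_{\mathcal S},t)-a\big)^+.\tag{18}$$
This bound and the choice $t=0$ give three estimates:

- $W(x)=0$ if $\beta(|x|_{\mathcal S},0)\le a$;
- $W(x)\le3\beta(10a,0)=\chi(a)-5a$ if $|x|_{\mathcal S}\le10a$, since only $t\le T$ contributes;
- $W(x)\ge|x|_{\mathcal S}-2a$ everywhere.

For $x$ in a fixed ball, the terms vanish after a common time and the trajectories stay in a common compact set. By Gronwall's inequality, the terms have a common Lipschitz constant on the ball. So $W$ is locally Lipschitz.

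Let $w$ be a constant with $\rho(|w|)\le a$. Concatenating inputs in (17) shows that $W(\phi(t,x,w))\le e^{-t/T}W(x)$. Hence $\nabla W(x)f(x,w)\le-W(x)/T$ wherever $W$ is differentiable, which is almost everywhere by Rademacher's theorem.

*Step 2: One convolution.* Let $W_\varepsilon=W*\varphi_\varepsilon$, where $\varphi_\varepsilon$ is a smooth probability density supported in $\{|z|\le\varepsilon\}$ and $\varepsilon\le\min\{1,a\}$. Then $W_\varepsilon\ge|x|_{\mathcal S}-3a$ everywhere.

Put $\Omega=\{|x|_{\mathcal S}\le\chi(a)\}$, which contains $\{|x|_{\mathcal S}\le10a\}$. On the unit neighborhood of $\Omega$, let $L$ be a Lipschitz constant for $W$ and for all $f(\cdot,w)$ with $\rho(|w|)\le a$. For $x\in\Omega$ and such $w$, comparing $f(x,w)$ with $f(x-z,w)$ gives
$$\nabla W_\varepsilon(x)f(x,w)=\int\nabla W(x-z)f(x,w)\varphi_\varepsilon(z)\,dz\le-\frac{W_\varepsilon(x)}T+L^2\varepsilon.$$
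Fix $\varepsilon$ so small that, for these $x$ and $w$,
$$|W_\varepsilon-W|\le a,\qquad\nabla W_\varepsilon f\le(a-W_\varepsilon)/T.\tag{19}$$

*Step 3: Saturation.* Let $\theta$ be smooth, equal to $0$ on $(-\infty,a]$ and to $1$ on $[\chi(a)-3a,\infty)$, with $\theta'>0$ in between. Set $\psi=\theta\circ W_\varepsilon$.

If $\beta(|x|_{\mathcal S},0)\le a$, then $x\in\Omega$ and $W_\varepsilon(x)\le a$. If $|x|_{\mathcal S}\ge\chi(a)$, then $W_\varepsilon(x)\ge\chi(a)-3a$. This proves (i).

For (ii), let $(x,w)\in Z$. We have $\nabla\psi(x)=0$ unless $a<W_\varepsilon(x)<\chi(a)-3a$. In that range,
$$\chi(\rho(|w|))\le|x|_{\mathcal S}\le W_\varepsilon(x)+3a<\chi(a).$$
Thus $x\in\Omega$ and $\rho(|w|)<a$, so (19) gives $\nabla\psi f<0$. Points with $5a\le|x|_{\mathcal S}\le10a$ fall in that range, because they satisfy $2a\le W_\varepsilon\le\chi(a)-4a$. $\square$

## Appendix III: Proof of Lemma 3

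Let $F=f+g_1w+g_2k$. The sufficiency argument uses the dynamics only outside $\mathcal S$, so it is unchanged.

For necessity, we first check Lemma 2. Given $a$, the set $N=\{\beta(|x|_{\mathcal S},0)\le a\}$ is a compact neighborhood of $\mathcal S$ contained in $\{|x|_{\mathcal S}\le a\}$. Multiply $F$ by a smooth cutoff that vanishes near $\mathcal S$ and equals $1$ outside $N$. The product $\hat F$ is locally Lipschitz.

If $\rho(\|w\|)\le a$, a trajectory of $\hat F$ obeys (2) until it meets $N$. Afterwards it stays in $\{|x|_{\mathcal S}\le2a\}$, because each excursion from $N$ is a trajectory of $F$ starting in $N$. So trajectories are bounded, locally uniformly in the initial state, and (18) holds. Appendix II therefore applies to $\hat F$. The resulting $\psi$ has zero gradient on $N$, so $\nabla\psi F=\nabla\psi\hat F$.

The rest of the proof of Theorem 1 uses $F$ only through $\nabla\psi_jF$, $\nabla VF$ and $\nabla UF$. These products are continuous, since the gradients vanish on $\partial\mathcal S$ while $F$ is locally bounded and continuous elsewhere. $\square$
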